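# Exact and asymptotic null distributions of the OVL-$q$ statistic for every $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komaba, Johno and Nakamoto introduced the two-sample tests OVL-$q$ and found a generating function for the null distribution when $q=2$ and the sample sizes $m,n$ are equal. We extend their formula to every $q$. It gives an exact p-value in $O(qn^2)$ arithmetic operations if $m=n$. For arbitrary $m$ and $n$, we show that $O(m^3n^3)$ operations suffice, uniformly in $q$. We also evaluate the limiting distribution function for every $q$, extending the laws of Kolmogorov and Kuiper.

## 1. Introduction

The OVL-$q$ of Komaba, Johno and Nakamoto [4] compares two samples by cutting the line at $q$ points so as to minimize their empirical overlap. The OVL-1 is the Smirnov test and the OVL-2 is the Kuiper test. Both have classical exact and asymptotic theories [3, 6, 9].

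For $q=2$ and $m=n$, [4, Theorem 3.9] expresses the null distribution through Fibonacci-type polynomials. For $q\ge3$, the algorithm in [4] enumerates all $\binom{m+n}{m}$ orderings, and fast algorithms and asymptotic distributions are left as open problems. The later paper [5] describes the limit of the one-sample statistic, for every $q$, by a Brownian bridge. We know of no earlier evaluation of the exact or the limiting distribution function for $q\ge3$.

Our aim is to evaluate both for every $q$. The proofs use a walk reflected at the two ends of an interval, and this device is not new. It is the carrier of the box-ball system [10], which is closed up periodically in [7]. Its relation to penalized variation is known from the theory of truncated variation [2, 8]. For even $q$ and $m=n$, our count is related to the enumeration of periodic box-ball states by soliton content [11], which has one term for each partition. What we add is a reduction of the p-value to few counts, an antiperiodic closing of the carrier that handles odd $q$, and the evaluation of these counts and their limits.

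Section 2 recalls the setting, and Section 3 states the results. Examples appear in Section 4 and concluding comments in Section 5. Sections 6 to 9 contain the proofs.

**Notation.** We write $\mathbb N=\{0,1,\ldots\}$ and $\mathbb N_+=\mathbb N\setminus\{0\}$. The coefficient of $x^k$ in a power series $F$ is $[x^k]F$, which is $0$ if $k<0$. For $a\in\mathbb Z$ and $j\in\mathbb N$, let $C(a,j)$ be the number of ways to write $a$ as an ordered sum of $j$ positive integers. Thus $C(a,j)=\binom{a-1}{j-1}$ if $a\ge j\ge1$, $C(0,0)=1$, and $C(a,j)=0$ otherwise. For $q\in\mathbb N_+$, let $\kappa\in\{1,2\}$ have the parity of $q$, and put
$$I_q=\{r\in\mathbb N_+ : r<q,\ r\equiv q \pmod 2\}.$$

## 2. Analytical framework

### 2.1. The OVL-$q$ test

Let $F_{0,m}$ and $F_{1,n}$ be the empirical distribution functions of two independent samples of sizes $m$ and $n$. We assume the null hypothesis that all observations are independent with one continuous distribution. The statistic of [4] is
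$$\rho_{q,m,n}=\min_{t_1\le\cdots\le t_q}\sum_{i=0}^q\min\{F_{0,m}(t_{i+1})-F_{0,m}(t_i),\ F_{1,n}(t_{i+1})-F_{1,n}(t_i)\},$$
where $t_0=-\infty$ and $t_{q+1}=\infty$. Its p-value function is $p_{q,m,n}(x)=P(\rho_{q,m,n}\le x)$.

**Definition 2.1.** Let $f$ be a function on a real or integer interval that vanishes at both endpoints. For $q\in\mathbb N$, put
$$V_q(f)=\frac12\sup_{t_1\le\cdots\le t_q}\sum_{i=0}^q|f(t_{i+1})-f(t_i)|,$$
where $t_0$ and $t_{q+1}$ are the endpoints. We also put $V_{-1}(f)=-V_1(f)$.

We have $V_0=0$, $V_1(f)=\sup|f|$ and $V_2(f)=\sup f-\inf f$. Since $2\min\{a,b\}=a+b-|a-b|$, we also have $1-\rho_{q,m,n}=V_q(F_{0,m}-F_{1,n})$.

**Definition 2.2.** Put $M=m+n$, $d=\gcd(m,n)$, $\Lambda=mn/d$, $\Delta(0)=n/d$ and $\Delta(1)=-m/d$. Let $\Gamma_{m,n}$ be the set of words with $m$ zeros and $n$ ones. For $\gamma\in\Gamma_{m,n}$, put
$$\Delta_i=\Delta(\gamma_i),\qquad \delta_\gamma(i)=\Delta_1+\cdots+\Delta_i\quad(0\le i\le M),\qquad V_q(\gamma)=V_q(\delta_\gamma).$$
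For $s\in\mathbb N$, put
$$T_q(s)=\#\{\gamma\in\Gamma_{m,n}:V_q(\gamma)\le s\}.$$

For $q\ge0$, $V_q(\gamma)$ is the sum of the positive increments over an optimal partition, so it is an integer in $[0,\Lambda]$. The sample labels, read in increasing order of the observations, form a uniformly distributed $\gamma\in\Gamma_{m,n}$, and $\rho_{q,m,n}=1-V_q(\gamma)/\Lambda$. Hence
$$p_{q,m,n}\Bigl(1-\frac{s+1}{\Lambda}\Bigr)=1-\binom{M}{m}^{-1}T_q(s),$$
and our task is to find $T_q(s)$. Since $V_q(\gamma)=\Lambda$ for $q\ge M-1$, we assume $q\le M$ and $s\le\Lambda$ when counting operations.

### 2.2. The Smirnov and Kuiper tests

Define polynomials $Q_i=Q_i(x)$ by $Q_0=Q_1=1$ and $Q_{i+2}=Q_{i+1}-xQ_i$.

**Theorem 2.3.** (See [4, Theorem 3.9 and Section 7].) *If $m=n$ and $k\in\mathbb N$, then*
$$T_1(k)=[x^n]\frac{Q_k^2}{Q_{2k+1}},\qquad T_2(k)=[x^n]\Bigl(\frac{Q_{k+1}'}{Q_k}-\frac{Q_{k+2}'}{Q_{k+1}}\Bigr).$$

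Let $B$ be a standard Brownian bridge on $[0,1]$. For $t>0$, the distribution functions of $V_1(B)$ and $V_2(B)$ are [1, Section 12.3]
$$K_1(t)=\sum_{l\in\mathbb Z}(-1)^le^{-2l^2t^2},\qquad K_2(t)=\sum_{l\in\mathbb Z}(1-4l^2t^2)e^{-2l^2t^2}.$$

## 3. Algorithms for the OVL-$q$

### 3.1. Basic principles

**Definition 3.1.** For $r\in\mathbb N_+$, put $\lambda_r=V_r-V_{r-2}$. For $h\in\mathbb N$ and $v\in\mathbb Z$, put
$$A(h,r,v)=\#\{\gamma\in\Gamma_{m,n}:V_r(\gamma)=v,\ \lambda_{r+2}(\gamma)\le h<\lambda_r(\gamma)\}.$$

**Theorem 3.2.** *For all $m,n,q\in\mathbb N_+$ and $s\in\mathbb N$,*
$$T_q(s)=T_\kappa\Bigl(\Bigl\lfloor\frac{\kappa s}{q}\Bigr\rfloor\Bigr)+\sum_{r\in I_q}\sum_{v=0}^{s}A\Bigl(\Bigl\lfloor\frac{2(s-v)}{q-r}\Bigr\rfloor,r,v\Bigr).\tag{1}$$
*Moreover, $A(h,r,v)=0$ unless $2v-rh\ge r$, and every nonzero term $A(h,r,v)$ in (1) has $h<2s/q$.*

The proof is in Section 6.

### 3.2. A fast algorithm to calculate $p_{q,n,n}$

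The next theorem is our main result. Together with (1) and Theorem 2.3, it expresses the null distribution of every OVL-$q$ through the polynomials $Q_i$. For $q=2$, the sum in (1) is empty and only the formula of [4] remains.

**Theorem 3.3.** *Let $m=n$, $h\in\mathbb N$, $r\in\mathbb N_+$ and $v\in\mathbb N$. Put $j=\lceil r/2\rceil$, $a=v-jh$ and $E=2v-rh$, and suppose $E\ge r$. If $r$ is even, then*
$$A(h,r,v)=\frac{2n}{j}\,C(a,j)^2\,[x^{n-v}]\frac{Q_h^{E-r}}{Q_{h+1}^{E}}.\tag{2}$$
*If $r$ is odd, then*
$$\begin{aligned}A(h,r,v)=2[x^{n-v}]\frac{Q_h^{E-r-1}}{Q_{h+1}^{E+1}}\sum_{c=0}^hC(a+c,j)\,Q_c\,\bigl\{&C(a+h-c,j)\,x^{h-c}Q_c\\&+C(a+h-c,j-1)\,Q_{h-c}Q_h\bigr\}.\end{aligned}\tag{3}$$
*Any value of $p_{q,n,n}$ can be calculated exactly with $O(qn^2)$ arithmetic operations.*

The proof is in Section 7.

### 3.3. Unequal sample sizes

**Theorem 3.4.** *For all $m,n,q\in\mathbb N_+$, any value of $p_{q,m,n}$ can be calculated exactly with $O(m^3n^3)$ arithmetic operations. The implied constant does not depend on $q$.*

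The algorithm combines (1) with formula (10), which is proved in Section 8. Remark 8.1 treats ties.

### 3.4. The asymptotic distribution

**Definition 3.5.** For $j\in\mathbb N_+$, let $\pi_j(u)=u^{j-1}/(j-1)!$ if $u>0$, and $\pi_j(u)=0$ otherwise. For $\eta,\xi>0$ and $\operatorname{Re}\theta=1$, put $b=(\xi-\eta)/2$ and
$$J_{2j}=\frac{\theta\,(\xi/2)^{2j-2}}{j!\,(j-1)!},$$
$$\begin{aligned}J_{2j-1}=\frac{4}{\sinh^2\theta\eta}\int_0^\eta\pi_j(b+c)\sinh(\theta c)\bigl\{&\theta\,\pi_j(b+\eta-c)\sinh(\theta c)\\&+\pi_{j-1}(b+\eta-c)\sinh(\theta(\eta-c))\sinh(\theta\eta)\bigr\}\,dc.\end{aligned}$$
Here $\pi_0(b+\eta-c)\,dc$ means the unit mass at $c=b+\eta$. With $\theta=1+\mathrm i\tau$, put
$$w_r(\eta,\xi)=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty\Bigl(\frac{\theta}{\sinh\theta\eta}\Bigr)^r\exp\Bigl(\frac{\theta^2}2-\xi\theta\coth\theta\eta\Bigr)J_r\,d\tau.$$
The integrand has Gaussian decay in $\tau$.

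**Theorem 3.6.** *For $q\in\mathbb N_+$ and $t>0$,*
$$\lim_{m,n\to\infty}P\Bigl(\sqrt{\frac{mn}{m+n}}\,(1-\rho_{q,m,n})\le t\Bigr)=P(V_q(B)\le t)=K_q(t),$$
*where*
$$K_q(t)=K_\kappa\Bigl(\frac{\kappa t}{q}\Bigr)+\sum_{r\in I_q}\frac{q-r}{2}\int_0^{2t/q}w_r(\eta,2t-q\eta)\,d\eta.\tag{4}$$
*The functions $w_r$ are nonnegative.*

The proof is in Section 9. Convergence in law to $V_q(B)$ is a routine consequence of Donsker's theorem (compare [5]); the new assertion is the evaluation (4). By Donsker's theorem, $K_q$ is also the limit law of the one-sample statistic $\sqrt n\,V_q(F_n-F)$ for continuous $F$.

## 4. Numerical examples

Let $m=n$. For $q=s=3$, the nonzero terms of the sum in (1) have $(h,r,v)=(1,1,2)$ or $(0,1,3)$. Thus
$$T_3(3)=[x^n]\Bigl(\frac1{1-2x}+\frac{2x^2(1+x)}{(1-x)^4}+2x^3\Bigr).$$
In the same way, for $n\ge1$,
$$T_4(3)=2+2n[x^n]\Bigl(\frac{x^2}{(1-x)^2}+x^3\Bigr),$$
$$T_5(4)=[x^n]\Bigl(\frac{2x}{(1-x)^2}+\frac{2x^2(1+2x)}{(1-x)^4}+2x^3+26x^4\Bigr).$$

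| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $T_3(3)$ | 2 | 6 | 20 | **44** | 92 |
| $T_4(3)$ | 2 | 6 | 20 | **26** | 42 |
| $T_5(4)$ | 2 | 6 | 20 | 70 | **90** |

There are two independent checks. First, $T_q(s)=\binom{2n}{n}$ if $n\le s$. Second, $V_q(\gamma)=n$ exactly when $\gamma$ has at most $q+1$ runs, so $T_q(n-1)$ counts the words with at least $q+2$ runs. Counting these words directly gives the bold entries.

For the limit laws with $q=3$ and $q=4$, the sum in (4) has one term. The relevant factors are, respectively,
$$J_1=\frac{\sinh(2\theta\eta)-2\sinh(\theta(\eta-\mu))-2\theta\mu}{\sinh^2\theta\eta}\quad(\mu=\min\{\xi,\eta\}),\qquad J_2=\theta.$$

## 5. Conclusion

The exact formula of [4] now covers every $q$. Exact p-values can be calculated in polynomial time for all $q,m,n$, and the asymptotic distribution is given by (4).

The bound for unequal sample sizes is much larger than that for equal sizes, and we do not claim that either is optimal. Our operation counts are theoretical, and we report no timings. A rate of convergence in Theorem 3.6 would be useful for large unequal samples.

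## 6. Proof for Theorem 3.2

In this section and in Proposition 7.2, we use only that $\Delta_1,\ldots,\Delta_M$ are integers with sum $0$.

**Definition 6.1.** Fix $\omega\in\{\pm1\}$. Extend $\sigma\in\{\pm1\}^M$ by $\sigma_{i+M}=\omega\sigma_i$, and put
$$\|\sigma\|=\#\{1\le i\le M:\sigma_i\ne\sigma_{i+1}\}.$$

Thus $\|\sigma\|$ is the number of sign changes in $(\sigma_1,\ldots,\sigma_M)$, increased by one if necessary so that $(-1)^{\|\sigma\|}=\omega$. Choosing a sign on each interval of a partition, we obtain
$$2V_r=\max_{\|\sigma\|\le r}\sum_{i=1}^M\sigma_i\Delta_i\qquad(r\in\mathbb N,\ (-1)^r=\omega).\tag{5}$$

**Lemma 6.2.** For $\kappa\in\{1,2\}$, the integers $\lambda_\kappa,\lambda_{\kappa+2},\ldots$ are nonincreasing and eventually $0$. Moreover, $\lambda_\kappa=2V_\kappa/\kappa$.

*Proof.* Only the monotonicity needs proof. The triangle inequality gives $V_3\le3V_1$, that is, $\lambda_3\le\lambda_1$.

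Let $r\ge2$ and $\omega=(-1)^r$. Let $\sigma$ and $\sigma'$ attain the maximum in (5) for $r+2$ and $r-2$, respectively. If $\|\sigma\|\le r$, then $\lambda_{r+2}=0\le\lambda_r$. Otherwise $\|\sigma\|=r+2$. Put
$$D(i)=\#\{1\le l<i:\sigma_l\ne\sigma_{l+1}\}-\#\{1\le l<i:\sigma'_l\ne\sigma'_{l+1}\}.$$
Then $D(1)=0$, $D(M+1)\ge4$, $|D(i+1)-D(i)|\le1$, and $\sigma_i\sigma_i'=(-1)^{D(i)}\sigma_1\sigma_1'$.

Take $e\in\{0,1\}$ with $(-1)^e=\sigma_1\sigma_1'$. There are $1\le i<k\le M$ with $D(i)=e$ and $D(k)=e+2$, and the two sequences agree at $i$ and at $k$. Exchange their entries between $i$ and $k$. This lowers $\|\sigma\|$ by $2$, raises $\|\sigma'\|$ by $2$, and preserves $\sigma+\sigma'$. Hence $V_{r+2}+V_{r-2}\le2V_r$ by (5). ∎

*Proof of Theorem 3.2.* Fix $\gamma$, and define
$$\Phi(h)=\frac{qh}2+\max\Bigl\{0,\ \max_{r=\kappa,\kappa+2,\ldots}\Bigl(V_r-\frac{rh}2\Bigr)\Bigr\}\qquad(h\ge0).\tag{6}$$
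This function is convex, and $\Phi\ge V_q$. The inner expression equals $\kappa(\lambda_\kappa-h)/2$ at $r=\kappa$, and it increases by $\lambda_{r+2}-h$ from $r$ to $r+2$. Lemma 6.2 therefore gives
$$\Phi(h)=\begin{cases}qh/2&\text{if }h\ge\lambda_\kappa,\\ V_r+(q-r)h/2&\text{if }\lambda_{r+2}\le h\le\lambda_r,\ r\equiv q\pmod 2.\end{cases}$$
In particular, $\Phi(\lambda_q)=V_q$, and $\Phi(h)\to\infty$ as $h\to\infty$. Hence $V_q\le s$ if and only if some $h\in\mathbb N$ satisfies
$$\Phi(h)\le s<\Phi(h+1).\tag{7}$$
By convexity, there is at most one such $h$.

A solution with $h\ge\lambda_\kappa$ exists exactly when $q\lambda_\kappa/2\le s$, that is, when $V_\kappa\le\kappa s/q$. This gives the first term of (1).

If $h<\lambda_\kappa$, there is a unique $r\ge1$ of the parity of $q$ with $\lambda_{r+2}\le h<\lambda_r$. Both $h$ and $h+1$ lie in $[\lambda_{r+2},\lambda_r]$. So (7) holds exactly when $r<q$ and $h=\lfloor2(s-V_r)/(q-r)\rfloor$. Summing over $\gamma$ proves (1).

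Finally, if $\gamma$ is counted by $A(h,r,v)$, then
$$2v=\kappa\lambda_\kappa+2(\lambda_{\kappa+2}+\lambda_{\kappa+4}+\cdots+\lambda_r)\ge r(h+1).$$
In (1) we also have $(q-r)h\le2(s-v)$, and so $qh<2s$. ∎

## 7. Proof for Theorem 3.3

We first describe the words counted by $A(h,r,v)$, for arbitrary $m$ and $n$.

**Definition 7.1.** Fix $h\in\mathbb N$ and $\omega\in\{\pm1\}$. The *carrier* of a word from $c\in[0,h]$ is given by $c_0=c$ and
$$c_i=\min\{h,\max\{0,c_{i-1}+\Delta_i\}\},\qquad o_i=c_{i-1}+\Delta_i-c_i.$$
We call $o_i$ an *overflow* if it is nonzero, and $\sum_i|o_i|$ the *total overflow*. Note that $c_i=h$ if $o_i>0$, and $c_i=0$ if $o_i<0$.

Put $c^*=c$ if $\omega=1$, and $c^*=h-c$ if $\omega=-1$. The carrier is *closed* if $c_M=c_0^*$. If a closed carrier has overflows, with successive signs $\varepsilon_1,\ldots,\varepsilon_l$, its *index* is the number of sign changes in $(\varepsilon_1,\ldots,\varepsilon_l,\omega\varepsilon_1)$.

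The index $r$ satisfies $(-1)^r=\omega$. It is positive, because $\sum_io_i=0$ when $\omega=1$.

**Proposition 7.2.** Let $\omega=(-1)^r$ and $E=2v-rh>0$. A word $\gamma\in\Gamma_{m,n}$ is counted by $A(h,r,v)$ if and only if it has a closed carrier with total overflow $E$ and index $r$. This carrier is unique and takes integer values.

*Proof.* A closed carrier satisfies $c_M-h/2=\omega(c_0-h/2)$. For every $\sigma$, summation by parts therefore gives
$$\sum_{i=1}^M\sigma_i\Delta_i=\sum_{i=1}^M\sigma_io_i+\sum_{i=1}^M(\sigma_i-\sigma_{i+1})\Bigl(c_i-\frac h2\Bigr)\le\sum_{i=1}^M|o_i|+h\|\sigma\|.\tag{8}$$

Suppose that the total overflow is $E$ and the index is $r$. Let $\sigma_i$ be the sign of the first overflow at or after time $i$, or $\omega\varepsilon_1$ if there is none. Then $\|\sigma\|=r$. A change $\sigma_i\ne\sigma_{i+1}$ occurs only at an overflow, where $c_i-h/2=\sigma_ih/2$. So equality holds in (8) for this $\sigma$. By (5) and (8),
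$$2V_r=E+rh,\qquad 2V_{r+2}\le E+(r+2)h.$$

Any $\sigma$ that agrees with the signs of all overflows has $\|\sigma\|\ge r$. Hence (8) is strict if $\|\sigma\|\le r-2$, which gives $2V_{r-2}<E+(r-2)h$ for $r\ge2$. For $r=1$, the same inequality follows from $2V_{-1}=-E-h$. Thus $V_r=v$ and $\lambda_{r+2}\le h<\lambda_r$.

Conversely, let $\gamma$ be counted by $A(h,r,v)$, and let $\kappa\in\{1,2\}$ have the parity of $r$. The continuous map $c_0\mapsto c_M^*$ of $[0,h]$ into itself has a fixed point, so a closed carrier exists. By (5) and (8), its total overflow is at least
$$2V_\kappa-\kappa h=\kappa(\lambda_\kappa-h)>0.$$
By the first part, its index $r'$ satisfies $\lambda_{r'+2}\le h<\lambda_{r'}$. Lemma 6.2 gives $r'=r$, and then the total overflow is $2V_r-rh=E$.

From an overflow onward, the carrier takes integer values. So $c_M$ is an integer, and hence so are $c_0$ and all $c_i$.

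It remains to prove uniqueness. If $\omega=-1$, it holds because $c_0+c_M$ is strictly increasing in $c_0$. Let $\omega=1$. Two carriers keep their order, and their distance is nonincreasing in time. If both are closed, the distance is constant, so they have the same $o_i$. They coincide at an overflow, so the distance is $0$. ∎

For the rest of this section, let $m=n$. Each letter then either moves an integer carrier by $\pm1$, or leaves it at an endpoint and produces an overflow $\pm1$.

**Lemma 7.3.** Let $g(c,c')$ count the walks with steps $\pm1$ from $c$ to $c'$ in $\{0,\ldots,h\}$, with weight $z$ per step. With $x=z^2$,
$$g(c,0)=g(0,c)=\frac{z^cQ_{h-c}}{Q_{h+1}},\qquad g(c,h)=g(h,c)=\frac{z^{h-c}Q_c}{Q_{h+1}}.$$

*Proof.* The series $g(c,0)$ are determined by
$$g(c,0)=\mathbf 1_{\{c=0\}}+zg(c-1,0)+zg(c+1,0)\qquad(0\le c\le h),$$
where $g(-1,0)=g(h+1,0)=0$. The stated expressions satisfy this system by the recurrence for $Q_i$. Reversal and reflection give the other formulas. ∎

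*Proof of Theorem 3.3.* By Proposition 7.2, we count words together with closed carriers of total overflow $E$ and index $r$. Cutting at the overflows identifies such a pair with the following data:

- a starting point $c\in\{0,\ldots,h\}$;
- signs $\varepsilon_1,\ldots,\varepsilon_E$ that give index $r$;
- $E+1$ walks as in Lemma 7.3, which join, in order, the point $c$, the endpoints prescribed by the signs, and the point $c^*$.

The word has equally many zeros and ones exactly when $\sum_i\varepsilon_i=c-c^*$. We give each letter weight $z$ and extract the coefficient of $z^{2n}=x^n$.

(I) Let $r=2j$. Then $E=2a$, and each sign occurs $a$ times. The pairs being counted are permuted by cyclic shifts of the $2n$ positions. Each pair has exactly $j$ positions carrying a negative overflow whose cyclically next overflow is positive. Hence $jA(h,r,v)=2nA'$, where $A'$ counts the pairs in which position $2n$ is of this kind.

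In such a pair, $c=0$ and the last walk is empty. The signs form $2j$ runs, beginning with $+$, so there are $C(a,j)^2$ sign sequences. Each contributes
$$z^Eg(0,h)^rg(0,0)^{E-r}=x^v\frac{Q_h^{E-r}}{Q_{h+1}^E}.$$
This proves (2).

(II) Let $r=2j-1$. Then $E=2a+h$ and $\sum_i\varepsilon_i=2c-h$. So there are $a+c$ positive signs and $a+h-c$ negative signs. Interchanging the two letters and replacing $c_i$ by $h-c_i$ reverses all signs. We may therefore assume $\varepsilon_1=+$ and multiply by $2$. The index is $r$ exactly when the signs form $2j$ or $2j-1$ runs.

There are $C(a+c,j)\,C(a+h-c,j)$ sequences with $2j$ runs. Each contributes
$$z^Eg(c,h)\,g(0,h)^rg(0,0)^{E-r-1}g(0,h-c)=x^{v+h-c}\frac{Q_c^2Q_h^{E-r-1}}{Q_{h+1}^{E+1}}.$$
There are $C(a+c,j)\,C(a+h-c,j-1)$ sequences with $2j-1$ runs. Each contributes
$$z^Eg(c,h)\,g(0,h)^{r-1}g(0,0)^{E-r}g(h,h-c)=x^{v}\frac{Q_cQ_{h-c}Q_h^{E-r}}{Q_{h+1}^{E+1}}.$$
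Summing over $c$ proves (3).

(III) To count operations, put $x=y/(1+y)^2$ and $u_i=1-y^{i+1}$. The recurrence for $Q_i$ and a change of variable in Cauchy's formula give
$$Q_i=\frac{u_i}{u_0(1+y)^i},\qquad [x^n]F(x)=[y^n]\,u_0(1+y)^{2n-1}F\Bigl(\frac y{(1+y)^2}\Bigr).$$
Since $2v=E+rh$, formulas (2) and (3) become
$$A(h,r,v)=[y^n](1+y)^{2n}R(y),\qquad R(y)=y^v\Bigl(\frac{u_0}{u_h}\Bigr)^r\Bigl(\frac{u_h}{u_{h+1}}\Bigr)^EW(y).\tag{9}$$
Here, for even $r$,
$$W=\frac{2n}jC(a,j)^2\frac{u_0}{1+y},$$
and for odd $r$,
$$W=\frac2{u_hu_{h+1}}\sum_{c=0}^hC(a+c,j)u_c\bigl\{C(a+h-c,j)y^{h-c}u_0u_c+C(a+h-c,j-1)u_{h-c}u_h\bigr\}.$$

Thus $(1+y)^{2n}R$ is an explicit sum of $O(h+1)$ monomials, multiplied by a product $G$ of integer powers of $1+y$, $u_0$, $u_h$ and $u_{h+1}$. Logarithmic differentiation gives
$$(1+y)u_0u_hu_{h+1}G'=HG,$$
where $H$ is a polynomial with a bounded number of monomials. Each coefficient of $G$ is therefore obtained from earlier ones with $O(1)$ operations.

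Once Pascal's triangle is tabulated, each of the $O(qn)$ terms $A(h,r,v)$ in (1) costs $O(n)$ operations. The triangle and the term $T_\kappa$, given by Theorem 2.3, cost $O(n^2)$. ∎

## 8. Proof for Theorem 3.4

Give a word with $a_0$ zeros and $a_1$ ones the *content* $\mathbf a=(a_0,a_1)$ and the weight $\mathbf x^{\mathbf a}=x_0^{a_0}x_1^{a_1}$. We calculate modulo $x_0^{m+1}$ and $x_1^{n+1}$, so only contents in $\{0,\ldots,m\}\times\{0,\ldots,n\}$ occur. Put
$$\operatorname{ht}(\mathbf a)=a_0\Delta(0)+a_1\Delta(1).$$
Contents of equal height differ by a multiple of $(m/d,n/d)$. Hence at most $d+1$ contents have a given height.

Fix $h$, and put $e_+=h$ and $e_-=0$. For a sign $\varepsilon$ and $c\in\{0,\ldots,h\}$, define three generating functions:

- $U_c^\varepsilon$ counts the words whose carrier from $c$ has only overflows of sign $\varepsilon$, one of them at the last letter.
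- $Y^\varepsilon=U^\varepsilon_{e_{-\varepsilon}}$.
- $Z_c^\varepsilon$ counts the words whose carrier from $e_\varepsilon$ has no overflow and ends at $c$.

Splitting off the first letter and the last letter, respectively, gives
$$U_c^\varepsilon=\sum_{l=0}^1x_l\cdot\begin{cases}U^\varepsilon_{c+\Delta(l)}&\text{if }0\le c+\Delta(l)\le h,\\1+U^\varepsilon_{e_\varepsilon}&\text{if }\varepsilon(c+\Delta(l)-e_\varepsilon)>0,\\0&\text{otherwise},\end{cases}$$
$$Z_c^\varepsilon=\mathbf 1_{\{c=e_\varepsilon\}}+\sum_{l=0}^1x_lZ^\varepsilon_{c-\Delta(l)},$$
where $Z_c^\varepsilon=0$ for $c\notin[0,h]$. These recurrences yield all coefficients with $O(mn(h+1))$ operations. All contents occurring in $Z_c^\varepsilon$ have height $c-e_\varepsilon$, so $Z_c^\varepsilon$ has at most $d+1$ monomials.

Let $\omega=(-1)^r$ and $E=2v-rh>0$. Consider a word in $\Gamma_{m,n}$ with a closed carrier from $c$, whose overflow signs form $p$ runs, the first of sign $\varepsilon$. The index is $r$ exactly when $p\in\{r,r+1\}$.

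Cut the word after the last overflow of each run, and put $k=\lfloor p/2\rfloor$ and $\varepsilon'=(-1)^{p-1}\varepsilon$. The first $p$ pieces are counted by $U_c^\varepsilon,Y^{-\varepsilon},Y^\varepsilon,Y^{-\varepsilon},\ldots$, and the remaining piece by $Z^{\varepsilon'}_{c^*}$. Conversely, any such pieces of total content $(m,n)$ concatenate to a word of this kind, with the same cuts.

Let $\mathbf a$ be the total content of the $k$ pieces counted by $Y^{-\varepsilon}$. Each of them moves the carrier by $-\varepsilon h$. So the overflows of sign $-\varepsilon$ have total size $-\varepsilon\operatorname{ht}(\mathbf a)-kh$. The signed sum of all overflows is $c-c^*$. Hence the total overflow equals $E$ exactly when
$$-2\varepsilon\operatorname{ht}(\mathbf a)-2kh+\varepsilon(c-c^*)=E.$$
With $\mathbf a$ restricted by this equation, Proposition 7.2 gives
$$A(h,r,v)=\sum_{\varepsilon=\pm1}\ \sum_{p=r}^{r+1}\ \sum_{c=0}^h\ \sum_{\mathbf a}\Bigl([\mathbf x^{\mathbf a}](Y^{-\varepsilon})^k\Bigr)\Bigl([\mathbf x^{(m,n)-\mathbf a}]\,U_c^\varepsilon(Y^\varepsilon)^{p-k-1}Z_{c^*}^{\varepsilon'}\Bigr).\tag{10}$$

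We now count operations. By Theorem 3.2, only $h<2\Lambda/q$ is needed. Since $q\le M\le2\Lambda$, we have $h+1\le4\Lambda/q$. For each such $h$, tabulate all $U_c^\varepsilon$, all $Z_c^\varepsilon$, and the first $q$ powers of $Y^\pm$. One multiplication costs $O(m^2n^2)$, so all the tables together cost $O(\Lambda m^2n^2)$.

The sum (10) has $O((h+1)d)$ terms. Each costs $O(dmn)$, because $Z^{\varepsilon'}_{c^*}$ has $O(d)$ monomials, and one coefficient of a product of two tabulated polynomials costs $O(mn)$. The $O(q\Lambda)$ terms of the sum in (1) therefore cost
$$O\bigl(q\Lambda\cdot(\Lambda/q)\,d^2mn\bigr)=O(m^3n^3).$$

Finally, the number $S(\alpha,\beta)$ of words with $\alpha\le\delta_\gamma\le\beta$ is found with $O(mn)$ operations by the usual lattice path recursion [3]. The first term of (1) then costs $O(\Lambda mn)$, since
$$T_1(l)=S(-l,l),\qquad T_2(l)=\sum_{i=0}^l\bigl(S(-i,l-i)-S(1-i,l-i)\bigr).$$
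This completes the proof. ∎

**Remark 8.1.** Suppose that the common distribution has atoms. Given the pooled sample, all $\binom Mm$ labelings are still equally likely. A block of $l$ tied observations, $i$ of them labeled $0$, gives the single increment $i\Delta(0)+(l-i)\Delta(1)$, with multiplicity $\binom li$. Theorem 3.2 and Proposition 7.2 apply to these increments.

One can then count by a recursion over the blocks. It records the number of zeros used, the initial and current values of the carrier, the total overflow, the first overflow sign, and the number of runs of signs. The term $T_\kappa$ is counted in strips as above. The number of states is polynomial in $M$. So the exact conditional p-value with ties is also computable in polynomial time, uniformly in $q$.

## 9. Proof for Theorem 3.6

**Lemma 9.1.** Let $m=n$ and $\nu=\sqrt{2n}$. Fix $r\in\mathbb N_+$ and $0<\zeta<L$. The quantity
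$$\nu\binom{2n}n^{-1}A(h,r,v)$$
is bounded uniformly in $n$, $\zeta\nu\le h\le L\nu$ and $v\le L\nu$. It tends to $w_r(\eta,\xi)$ if $n\to\infty$, $h/\nu\to\eta>0$ and $(2v-rh)/\nu\to\xi>0$. In particular, $w_r\ge0$.

*Proof.* We may assume $E=2v-rh\ge r$. The function $R$ in (9) is holomorphic for $|y|<1$. Apply Cauchy's formula on the circle $y=e^{-2\theta/\nu}$, where $\theta=1+\mathrm i\tau$ and $|\tau|\le\pi\nu/2$. Since $\binom{2n}n\sim4^n\sqrt{2/\pi}/\nu$, we obtain
$$\nu\binom{2n}n^{-1}A(h,r,v)=\frac{1+o(1)}{\sqrt{2\pi}}\int_{-\pi\nu/2}^{\pi\nu/2}\cosh^{2n}(\theta/\nu)\,\nu R(y)\,d\tau,\tag{11}$$
where the $o(1)$ depends only on $n$.

We first bound the integrand, with constants depending only on $r,\zeta,L$. The identity $|\cosh(\theta/\nu)|^2=1+\sinh^2(1/\nu)-\sin^2(\tau/\nu)$ gives
$$|\cosh(\theta/\nu)|^{2n}=O(e^{-2\tau^2/\pi^2}).$$
We have $|u_0|\le2|\theta|/\nu$, $|u_i|\le2$, and $|u_h|,|u_{h+1}|\ge1-e^{-2\zeta}$. Also
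$$\frac{u_h}{u_{h+1}}=1-\frac{y^{h+1}u_0}{u_{h+1}}.\tag{12}$$
As $E\le2L\nu$, it follows that $|u_h/u_{h+1}|^E\le e^{O(|\theta|)}$.

Next, $|1+y|\ge1$ if $|\tau|\le\pi\nu/4$, and $|1+y|\ge1-e^{-2/\nu}$ always. Hence $1/|1+y|=O(|\theta|)$. Each factor $C(\cdot,i)$ in $W$ with $i\ge1$ is $O(\nu^{i-1})$, and $C(a+h-c,0)$ is nonzero for at most one $c$. Therefore $W=O(\nu^{r-1}|\theta|^2)$ for both parities of $r$.

The integrand in (11) is thus
$$O\bigl(|\theta|^{r+2}e^{O(|\theta|)-2\tau^2/\pi^2}\bigr).$$
This proves the uniform bound and permits dominated convergence.

Now fix $\theta$ and pass to the limit. We have $\cosh^{2n}(\theta/\nu)\to e^{\theta^2/2}$ and, using (12),
$$y^v\to e^{-\theta(\xi+r\eta)},\qquad\frac{\nu u_0}{u_h}\to\frac{\theta e^{\theta\eta}}{\sinh\theta\eta},\qquad\Bigl(\frac{u_h}{u_{h+1}}\Bigr)^E\to e^{\xi\theta(1-\coth\theta\eta)}.$$
It remains to show that $\nu^{1-r}W\to J_r$. For $i\ge1$, we use that $\nu^{1-i}C(k,i)\to\pi_i(u)$ whenever $k/\nu\to u\ne0$.

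For even $r$, the claim follows from $a/\nu\to\xi/2$ and $\nu u_0/(1+y)\to\theta$.

For odd $r$, we have $a/\nu\to b$ and $2/(u_hu_{h+1})\to e^{2\theta\eta}/(2\sinh^2\theta\eta)$. If $c/\nu\to c'$, then
$$\nu y^{h-c}u_0u_c^2\to8e^{-2\theta\eta}\,\theta\sinh^2(\theta c'),$$
$$u_cu_{h-c}u_h\to8e^{-2\theta\eta}\sinh(\theta c')\sinh(\theta(\eta-c'))\sinh(\theta\eta).$$
By bounded convergence, the Riemann sums over $c$ tend to the integrals in Definition 3.5.

The only exception is the second sum when $j=1$. It consists of the single term $c=a+h$, which is present exactly when $a\le0$. This term gives the unit mass in Definition 3.5. If $b=0$, it tends to $0$ whether or not it is present, in agreement with the definition. ∎

*Proof of Theorem 3.6.* We may assume that the observations are uniform on $[0,1]$. Then
$$\sqrt{mn/M}\,(F_{0,m}-F_{1,n})=\sqrt{n/M}\,\alpha_m-\sqrt{m/M}\,\beta_n,$$
where $\alpha_m$ and $\beta_n$ are independent uniform empirical processes. By Donsker's theorem, this converges in law to $B$ along every subsequence on which $m/M$ converges, and hence as $m,n\to\infty$. Since $|V_q(f)-V_q(f')|\le q\sup|f-f'|$, we obtain
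$$\sqrt{mn/M}\,(1-\rho_{q,m,n})\Rightarrow V_q(B).\tag{13}$$

To evaluate this law, take $m=n$ and any integers $s=s_n$ with $s/\nu\to t$. Divide (1) by $\binom{2n}n$. The first term tends to $K_\kappa(\kappa t/q)$.

Group the other terms by $r$ and $h$. For each such pair there are $(q-r)/2$ integers $v$ with $h=\lfloor2(s-v)/(q-r)\rfloor$, and they satisfy $2v-rh=2s-qh+O(1)$. Fix $0<\zeta<2t/q$. The terms with $h\ge2s/q$ vanish. By Lemma 9.1 and bounded convergence, the sum of the terms with $h\ge\zeta\nu$ tends to
$$\sum_{r\in I_q}\frac{q-r}2\int_\zeta^{2t/q}w_r(\eta,2t-q\eta)\,d\eta.$$

The terms with $h<\zeta\nu$ count distinct words, each satisfying (7) for such an $h$. By (6), these words have $V_l\le s+l\zeta\nu/2$ for every $l\ge1$ of the parity of $q$. By (13), the upper limit of their proportion is at most
$$P\bigl(V_l(B)\le t+l\zeta/2\bigr).$$
Since $B$ has infinite variation, $V_l(B)\to\infty$ almost surely as $l\to\infty$. So this bound tends to $0$ when we let $\zeta\to0$ and then $l\to\infty$. As $w_r\ge0$, monotone convergence gives
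$$\binom{2n}n^{-1}T_q(s_n)\to K_q(t).$$

This holds for every integer sequence with $s_n/\nu\to t$. By (13), if $s_n/\nu$ approaches $t$ sufficiently slowly from above, the limit is $P(V_q(B)\le t)$. If it does so from below, the limit is $P(V_q(B)<t)$. Both probabilities therefore equal $K_q(t)$. In particular, $t$ is a continuity point of the law of $V_q(B)$, and (13) completes the proof. ∎
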